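\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sE}{\mathsf E}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sN}{\mathsf N}
\newcommand{\sG}{\mathsf G}
\newcommand{\pp}{\mathsf p}

\title{Optimal decay rate for the indirect stabilization of coupled wave equations with a single time-delayed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast two wave equations coupled through their velocities can be stabilized by a single feedback $a(x)[\mu_1u_t(x,t)+\mu_2u_t(x,t-\tau)]$, $0\le\mu_2<\mu_1$, when both the damping coefficient and the coupling coefficient may be designed. The domain is smooth and bounded, has dimension at least two, and has no tangent line with contact of infinite order. We prove that every decay rate below $\tau^{-1}\ln(\mu_1/\mu_2)$ in the energy norm is achieved by smooth nonnegative coefficients supported in any prescribed region satisfying the geometric control condition. In particular, without the delayed term, one viscous damping and a suitable coupling give arbitrarily fast exponential decay. If the domain contains a nonperiodic billiard trajectory with transversal reflections, no continuous coefficients do better. The optimal rate is then exactly $\tau^{-1}\ln(\mu_1/\mu_2)$, whatever the size of the domain and of the control region. The proof removes the slow eigenvalues one at a time by means of concentric resonant shells.
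\end{abstract}

\section{Introduction}

Once a damped hyperbolic system is known to be exponentially stable, one wants to know how large its decay rate can be made. For the scalar wave equation, stability follows from the geometric control condition \cite{BLR}, and the rate is determined by the spectrum and by the averages of the damping along rays \cite{CZ,KT,Leb}. Systems with Hermitian damping on closed manifolds are treated in \cite{Kl}. The two contributions compete: a large damping absorbs high frequencies quickly, but it creates slow eigenvalues. Castro and Cox \cite{CC} overcame this for a string, using an explicit damping spread over the whole interval; see also \cite{FHS}. Arbitrary rates are also available with feedbacks that are nonlocal in space \cite{Ko} or depend on time \cite{GGH}.

Two further constraints arise in applications. The feedback may act on only one component of a coupled system \cite{AWY,GKMW}, and part of it may be delayed \cite{NP}. Moumni, Mehdaoui, Salhi and Tilioua \cite{MMST} combined them in the system
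\begin{equation}\label{sys}
\begin{cases}
u_{tt}-\Delta u+b(x)y_t+a(x)\left[\mu_1u_t(x,t)+\mu_2u_t(x,t-\tau)\right]=0,&\text{in }\Omega\times(0,\infty),\\
y_{tt}-\Delta y-b(x)u_t=0,&\text{in }\Omega\times(0,\infty),\\
u=y=0,&\text{on }\partial\Omega\times(0,\infty),\\
(u,u_t,y,y_t)(\cdot,0)=(u_0,u_1,y_0,y_1),&\text{in }\Omega,\\
u_t=f_0,&\text{in }\Omega\times(-\tau,0).
\end{cases}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded, connected and of class $C^\infty$, $a\ge0$, $\tau>0$, and the gains satisfy the condition of Nicaise and Pignotti \cite{NP}, namely $0\le\mu_2<\mu_1$. In \cite{MMST}, decay at an unspecified exponential rate is deduced from an observability inequality. The simulations there indicate that the rate improves as $\mu_2$ decreases.

We identify the best rate allowed by the structure of System \eqref{sys}. Set
\[
M_*=\frac1\tau\ln\frac{\mu_1}{\mu_2}\qquad(M_*=+\infty\text{ if }\mu_2=0),
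\]
and consider the following two assumptions.
\begin{itemize}
\item[(H1)] No line has contact of infinite order with $\partial\Omega$, and $\omega$ is a relatively open subset of $\overline\Omega$ satisfying the geometric control condition: for some $T>0$, every generalized geodesic of length $T$ meets $\omega$.
\item[(H2)] There is a nonperiodic billiard trajectory $x(t)$, $t\ge0$, in $\Omega$ which meets $\partial\Omega$ only transversally, and only finitely often in bounded time.
\end{itemize}
Under (H1) we show that, for every $M<M_*$, there are smooth $a,b\ge0$ supported in $\omega$ for which the energy is $O(e^{-2Mt})$. Under (H2) we show that $M_*$ cannot be exceeded with continuous coefficients. Assumption (H2) holds in a ball, and in every domain whose periodic trajectories have measure zero. To our knowledge the first result is new even when $\mu_2=0$ and $\omega=\overline\Omega$. The wave operators are left unchanged, and no potential or auxiliary state is added. On the other hand, $b$ is a design parameter, and we give no bound on the size of $a$ and $b$ or on the constant in the decay estimate.

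The proof starts from large proportional coefficients. These leave only finitely many slow eigenvalues, and the coupling keeps them off the real axis. We then modify $a$ and $b$ inside one small ball. A small sphere carrying damping and coupling is a resonator, but it interacts only weakly with the rest of the system. A long chain of concentric spheres can be tuned to amplify the interaction with one eigenvalue exponentially. This lets us trade that eigenvalue for many others lying further out, with a gain that does not depend on the current coefficients. Finitely many such steps suffice.

Several ingredients are classical. These are homogenization at the capacitary scale \cite{CM}, the description of a loaded string by a continued fraction \cite{KK}, and the fact that a continuum of oscillators acts as a damper \cite{PSR}. We also use that Cauchy kernels are eigenvectors of co-analytic Toeplitz operators. The stepwise displacement is modelled on pole pushing in Runge's theorem.

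Section \ref{s2} sets up the problem and states the results. Section \ref{s3} treats the high frequencies. Section \ref{s4} constructs the resonant media, and Section \ref{s5} uses them to remove eigenvalues. The two theorems are proved in Section \ref{s6}. The letters $C$ and $c$ stand for positive constants that may change from line to line.

\section{Well-posedness and statement of the results}\label{s2}

For bounded coefficients, System \eqref{sys} is well posed in the energy space, as one sees by solving it on successive intervals of length $\tau$; see also \cite{MMST}. We use the energy
\[
E(t)=\frac12\int_\Omega\left\{u_t^2+|\nabla u|^2+y_t^2+|\nabla y|^2\right\}dx+\frac{\mu_2}2\int_\Omega a(x)\int_{t-\tau}^tu_t^2(x,s)\,ds\,dx .
\]
It is equivalent to that of \cite{MMST} when $\mu_2>0$, and it satisfies $E'\le-(\mu_1-\mu_2)\int_\Omega au_t^2$. Let $\mathcal R(a,b)$ be the supremum of the numbers $M$ for which there is $C$ such that every solution satisfies
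\begin{equation}\label{decay}
E(t)\le Ce^{-2Mt}E(0),\qquad t\ge0 .
\end{equation}

\begin{theorem}\label{main}
Let $n\ge2$ and $0\le\mu_2<\mu_1$, and assume {\rm(H1)}. For every $M\in(0,M_*)$ there exist nonnegative $a,b\in C^\infty(\overline\Omega)$, with the same support contained in $\omega$, such that \eqref{decay} holds.
\end{theorem}

\begin{theorem}\label{upper}
Let $0<\mu_2<\mu_1$, and assume {\rm(H2)}. Then $\mathcal R(a,b)\le M_*$ for all real $a,b\in C(\overline\Omega)$ with $a\ge0$. If {\rm(H1)} also holds, the supremum of $\mathcal R(a,b)$ over such pairs supported in $\omega$ equals $\tau^{-1}\ln(\mu_1/\mu_2)$.
\end{theorem}

We work in the frequency domain. Write $U=(u,y)$ and
\[
g(\lambda)=\mu_1+\mu_2e^{-\lambda\tau},\quad
\sE=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\sJ=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
P(\lambda)=-\Delta+\lambda^2+\lambda\big(ag(\lambda)\sE+b\sJ\big).
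\]
The norm of a function on $\Omega$ is its $L^2$ norm unless stated otherwise.

\begin{lemma}\label{PW}
Let $M>0$. The estimate
\begin{equation}\label{res}
(1+|\lambda|)\|U\|\le C\|P(\lambda)U\|,\qquad U\in H^2\cap H^1_0,\quad\Re\lambda\ge-M,
\end{equation}
implies \eqref{decay}. Conversely, it holds whenever $M<\mathcal R(a,b)$.
\end{lemma}

\begin{proof}
The operator $P(\lambda)$ is Fredholm of index zero, and \eqref{res} also gives $\|\nabla U\|\le C\|P(\lambda)U\|$. Multiply a solution by a smooth function of $t$ that vanishes for $t\le0$ and equals $1$ for $t\ge1$. The product solves the system with zero data and with a source supported in $[0,1+\tau]$, whose squared $L^2$ norm is at most $CE(0)$. The Paley--Wiener theorem gives $\int_0^\infty e^{2Mt}E(t)\,dt\le CE(0)$. Since $E$ is nonincreasing, \eqref{decay} follows. For the converse, take the Laplace transform $\widehat U$ of the solution with $U(0)=0$, $U_t(0)=f$ and $f_0=0$. It satisfies $P\widehat U=f$ and $(1+|\lambda|)\|\widehat U\|\le C\|f\|$.
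\end{proof}

Let $H=H^1_0(\Omega;\mathbb C^2)$ with the Dirichlet scalar product. We identify bounded forms on $H$ with operators, so that $P=I+L$ with $L(\lambda)$ compact. More generally, we consider families of the form identity plus compact that are continuous on a compact set $K\subset\mathbb C$ and holomorphic in its interior. Their \emph{eigenvalues} are the points where they are not invertible, counted with algebraic multiplicity.

We call $P$ the \emph{spectral limit on $K$} of a sequence $P_l$ if $T_lP_lT_l'\to P$ uniformly on $K$, for some invertible families $T_l,T_l'$ of the same kind. In that case $P_l$ is eventually invertible on any compact subset of $K$ where $P$ is. By the operator Rouch\'e theorem \cite{GS}, a small disc around an isolated interior eigenvalue of $P$ eventually contains the same number of eigenvalues of $P_l$. Spectral limits can be iterated by a diagonal argument.

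\begin{lemma}\label{small}
Let $V_l(\lambda)$ be compact forms that depend only on the restrictions of their arguments to balls shrinking to a point of $\Omega$. Suppose that $(I+V_l)^{-1}$ is uniformly bounded on $K$. Then $(I+V_l)^{-1}(P+V_l)\to P$ uniformly on $K$.
\end{lemma}

\begin{proof}
Let $\pp_l$ be the projection onto the orthogonal complement of the functions that vanish on the $l$-th ball. Points have zero capacity when $n\ge2$, so $\pp_l\to0$ strongly and $\|\pp_lL\|\to0$. Since $V_l=V_l\pp_l$, we have $(I+V_l)^{-1}(P+V_l)-P=\big((I+V_l)^{-1}-I\big)\pp_lL\to0$.
\end{proof}

Until Theorem \ref{main} is proved, we assume (H1) and fix $0<M<M'<M_*$. For $\Re\lambda\ge-M'$, the values $g(\lambda)$ stay in a compact subset of the open right half-plane, and $g'$ is bounded. The spectrum of $P$ is symmetric about the real axis and lies in $\{\Re\lambda\le0\}$. It therefore suffices to look for eigenvalues in
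\[
\mathbb S=\{\lambda:\ -M'\le\Re\lambda\le0,\ \Im\lambda\ge0\}.
\]
For $\lambda\in\mathbb S\setminus\{0\}$ we put $\theta(\lambda)=\arg\lambda-\pi/2$. For small $\vartheta>0$, the matrix
\[
\sN_\vartheta(\lambda)=\sJ+\vartheta g(\lambda)\sE
\]
is uniformly diagonalizable, with eigenvalues $w_\pm=\pm i+\vartheta g/2+O(\vartheta^2)$. In particular $\Re w_\pm\ge c\vartheta$.

\section{High-frequency estimates}\label{s3}

We say that $(a,b)$ satisfies $\mathrm{HF}(C,R)$ if $|\lambda|\|U\|\le C\|P(\lambda)U\|$ whenever $\Re\lambda\ge-M$ and $|\lambda|\ge R$. By (H1) and compactness, there is $\chi\in C^\infty(\overline\Omega;[0,1])$, supported in $\omega$, whose integral along every generalized geodesic of length $T$ is at least some $c_\chi>0$. We also arrange that $\chi=1$ on a ball $2B_0\Subset\Omega$.

We use Lebeau's high-frequency inequality \cite[Section 3]{Leb}. For $w>0$ and $\varepsilon>0$, the usual energy $\mathcal E$ of the Dirichlet problem for
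\begin{equation}\label{scalar}
u_{tt}-\Delta u+w\chi u_t=0
\end{equation}
satisfies $\mathcal E(T)\le(1+\varepsilon)e^{-c_\chi w}\mathcal E(0)+C_{\varepsilon,w}\|(u_0,u_1)\|^2_{L^2\times H^{-1}}$.

\begin{lemma}\label{base}
Fix a small $\vartheta>0$. There is $C_0$ such that, for every large constant $b_0$, the pair $(\vartheta b_0\chi,b_0\chi)$ satisfies $\mathrm{HF}(C_0,R_0)$ with some $R_0=R_0(b_0)$.
\end{lemma}

\begin{proof}
Let $\mathcal A_w$ be the generator of \eqref{scalar}, now with $w\in\mathbb C$. The operator $e^{T\mathcal A_w}$ is entire in $w$ and is a contraction for $\Re w\ge0$. The function $\ln\|e^{T\mathcal A_w}\|_{\rm ess}+c_\chi\Re w/2$ is thus subharmonic, of at most linear growth, and nonpositive on the imaginary axis. It is nonpositive on the positive real axis by Lebeau's inequality. The Phragm\'en--Lindel\"of principle in two quadrants gives
\[
\|e^{T\mathcal A_w}\|_{\rm ess}\le e^{-c_\chi\Re w/2},\qquad\Re w\ge0 .
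\]
Diagonalizing $\sN_\vartheta$ reduces $P(\lambda)$ to the scalar operators $-\Delta+\lambda^2+\lambda w\chi$ with $w=b_0w_\pm$. For large $b_0$, the corresponding essential norms are at most $e^{-MT}/2$.

The case $\Re\lambda\ge1$ follows from dissipativity. Let $-M\le\Re\lambda_l\le1$, $|\lambda_l|\to\infty$ and $w_l\to w$. Let $f_l=(-\Delta+\lambda_l^2+\lambda_lw_l\chi)u_l$ be bounded, where $X_l=(u_l,\lambda_lu_l)$ has unit energy norm. Then $(\lambda_l-\mathcal A_w)X_l=(0,f_l)+o(1)$, which forces $X_l\rightharpoonup0$. The identity
\[
e^{\lambda_lT}X_l-e^{T\mathcal A_w}X_l=\int_0^Te^{\lambda_l(T-t)}e^{t\mathcal A_w}(\lambda_l-\mathcal A_w)X_l\,dt
\]
now gives $\liminf\|f_l\|\ge e^{-MT}/(2Te^T)$. This bound does not depend on $b_0$.
\end{proof}

The next lemma shows that a strongly damped ball hides its contents from high frequencies. For $0<\iota<1$ put $\mathcal C_\iota=\{(a,b):\ b\ge0,\ \iota b\le a\le b\}$.

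\begin{lemma}\label{hide}
Let $(a_1,b_1)$ be smooth, take values in $\mathcal C_\iota$, and satisfy $\mathrm{HF}(C_0,R_0)$. Let $B$ be a ball with $2B\Subset\Omega$. There are $b_*$ and $C_1$, depending only on $C_0,\iota,B$, and there is $R_1$, with the following property. Every smooth pair with values in $\mathcal C_\iota$, equal to $(a_1,b_1)$ outside $B$ and with $b\ge b_*$ on $2B$, satisfies $\mathrm{HF}(C_1,R_1)$.
\end{lemma}

\begin{proof}
Let $\mathsf Q=\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. If $q>0$ is small in terms of $\iota$, the Hermitian part of $\mathsf Q(ag\sE+b\sJ)$ satisfies
\[
\begin{pmatrix}a\Re g-qb&qa\bar g/2\\qag/2&qb\end{pmatrix}\ge cb\,I .
\]
Put $f=PU$. The real parts of $\lambda^{-1}\langle\mathsf Qf,U\rangle$ and of $\langle f,U\rangle$ give
\begin{align*}
\int b|U|^2&\le C\left(\|U\|^2+|\lambda|^{-2}\|\nabla U\|^2+|\lambda|^{-1}\|f\|\|U\|\right),\\
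\|\nabla U\|^2&\le|\lambda|^2\|U\|^2+C|\lambda|\int b|U|^2+\|f\|\|U\| .
\end{align*}
Hence $\|U\|_{L^2(2B)}\le Cb_*^{-1/2}(\|U\|+\|f\|/|\lambda|)$ for large $|\lambda|$.

Let $\zeta$ be smooth, vanish near $\overline B$, and equal $1$ outside $\frac32B$. Apply the estimate for $(a_1,b_1)$ to $\zeta U$. The commutator $[\Delta,\zeta]U$ is bounded by Caccioppoli's inequality in $2B\setminus B$, which involves only $(a_1,b_1)$. For $|\lambda|\ge R_1$ we get $\|U\|\le C(\|f\|/|\lambda|+\|U\|_{L^2(2B)})$, where $C$ depends only on $C_0$ and $B$. Taking $b_*$ large completes the proof.
\end{proof}

\begin{proposition}\label{class}
For every small $\theta_1>0$ there is $\theta_0\in(0,\theta_1)$ with the following property. For every small $\iota>0$, there are a ball $B$, a number $R$, and a set $\mathcal D$ of smooth pairs supported in $\omega$ with values in $\mathcal C_\iota$, such that:
\begin{enumerate}
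\item[(i)] every element of $\mathcal D$ satisfies $\mathrm{HF}(C,R)$ and is positive on $B$;
\item[(ii)] $\mathcal D$ is stable under the addition of pairs in $C_c^\infty(B)$ that take values in $\mathcal C_\iota$, and under perturbations in $C_c^\infty(B)$ that are sufficiently small in the uniform norm;
\item[(iii)] for some element of $\mathcal D$, all eigenvalues in $\mathbb S\cap\{\Re\lambda\ge-M\}$ satisfy $\theta_0<\theta(\lambda)<\theta_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\vartheta$ so small that $w_\pm$ make angles less than $\theta_1/2$ with the imaginary axis. By Lemmas \ref{base} and \ref{hide}, we can fix $b_0,C_1,R_1$ so that $\mathrm{HF}(C_1,R_1)$ holds for all pairs
\[
(\vartheta b,b),\qquad b=b_0\chi+b',\qquad0\le b'\in C_c^\infty(B_0).
\]

First let $b'=0$. An eigenvalue $\lambda\in\mathbb S$ yields a scalar eigenfunction $u$ and $w\in\{w_+,w_-\}$ such that
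\[
-w\int b|u|^2=\lambda^{-1}\|\nabla u\|^2+\lambda\|u\|^2 .
\]
The integral is positive by unique continuation. Hence $\Re\lambda<0$ and $|\Re\lambda|\,|\Im w|\le|\Im\lambda|\Re w$, that is, $0<\theta(\lambda)<\theta_1/2$. Only finitely many eigenvalues have $\Re\lambda\ge-M$. Choose $\theta_0$ smaller than all their angles $\theta(\lambda)$, and smaller than half the least angle between $w_\pm$ and the imaginary axis.

Given $\iota<\vartheta$, let $B$ be a small ball concentric with $B_0$, and let $b_*$ be given by Lemma \ref{hide} for $C_1,\iota,B$. Take $b'$ supported in $3B$ with $b'>b_*$ on $\overline{2B}$. Consider the compact set
\[
\{\lambda\in\mathbb S:\ \Re\lambda\ge-M,\ |\lambda|\le R_1\}\setminus\{\theta_0<\theta(\lambda)<\theta_1\}.
\]
On this set the numbers $\lambda w_\pm$ avoid a fixed sector around the negative real axis. The form defined by $b'$ is nonnegative, so $I+\lambda b'\sN_\vartheta$ has an inverse on $H$ bounded independently of $b'$. By Lemma \ref{small}, property (iii) holds for $(\vartheta b,b)$ if $B$ is small enough.

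Let $\mathcal D$ consist of the smooth pairs that agree with this one outside a compact subset of $B$ and satisfy $\iota b<a<b$ and $b>b_*$ on $\overline{2B}$. Then (ii) is clear, and (i) follows from Lemma \ref{hide}.
\end{proof}

\section{Construction of resonant media}\label{s4}

\subsection{Approximation by small spheres}

For a matrix function $W(\lambda)$, set
\[
F[W]=\lambda W(I+\lambda W)^{-1}.
\]
We call $W$ \emph{admissible on $K$} if it is holomorphic near $K$ and $I+t\lambda W(\lambda)$ is invertible for all $\lambda\in K$ and $t\in[0,1-\frac1n]\cup\{1\}$.

The surface measure of a sphere defines a compact form on $H$. Its mollifications converge to it in form norm, because the trace is bounded on $H^{3/4}$. We may therefore always replace such a measure by a smooth nonnegative function.

\begin{lemma}\label{hom}
Let $W_1,\dots,W_{i_0}$ be admissible on $K$, let $0\le q_i\in C_c^\infty(B)$, and let $L$ be a compact family. Then $I+L+\sum q_iF[W_i]$ is a spectral limit on $K$ of operators $I+L+\sum\tilde q_i\lambda W_i$ with $0\le\tilde q_i\in C_c^\infty(B)$.
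\end{lemma}

\begin{proof}
Divide $\mathbb R^n$ into cubes $Q$ of side $h$. Place in each cube disjoint balls $B_{Q,i}$, $1\le i\le i_0$, of radius $h/(2i_0)$. Discard those for which $c_{Q,i}=\int_Qq_i$ vanishes. Inside $B_{Q,i}$ take the concentric sphere whose capacity relative to $B_{Q,i}$ is $c_{Q,i}$. Its radius is $o(h)$, because $c_{Q,i}=O(h^n)$. Give it the uniform measure of mass $c_{Q,i}$.

Let $\mathcal T$ be the trace map into the direct sum of the resulting $L^2$ spaces. Put $\mathbf W=\bigoplus\lambda W_i$ and $V=\mathcal T^*\mathbf W\mathcal T$. Let $\pp$ be the projection of $H$ onto $H^1_0(\bigcup B_{Q,i})$. It tends strongly to zero as $h\to0$, by Poincar\'e's inequality.

The operator $S=\mathcal T\pp\mathcal T^*$ acts on each sphere separately. It equals $1$ on constants. On spherical harmonics of degree $l\ge1$, it lies between $0$ and $\frac{n-2}{2l+n-2}+o(1)<1-\frac1n$. Admissibility shows that $I+S\mathbf W$, and hence $I+\pp V\pp$, is uniformly invertible. Block elimination with respect to $\pp$ transforms $I+V$ into
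\begin{equation}\label{schur}
I+(I-\pp)\mathcal T^*\mathbf W(I+S\mathbf W)^{-1}\mathcal T(I-\pp).
\end{equation}
The left multiplier has the form $I+O(1)\pp$ and the right one the form $I+\pp\,O(1)$, so they change $L$ by $o(1)$.

The function $(I-\pp)U$ is harmonic in each ball. Let $U_Q$ be the mean of $U$ over $Q$. Interior estimates and Poincar\'e's inequality give $|(I-\pp)U-U_Q|^2\le Ch^{2-n}\int_Q|\nabla U|^2$ on the spheres in $Q$. The second term of \eqref{schur} is therefore, up to $O(h)$ in norm, the form
\[
(U,U')\mapsto\sum_{Q,i}c_{Q,i}F[W_i]U_Q\cdot\overline{U'_Q}.
\]
This converges in norm to $\sum q_iF[W_i]$. It remains to mollify the surface measures.
\end{proof}

\subsection{A family of resonators with a single pole}

Because of the oscillations of $g$, the matrix $I+\lambda(ag\sE+b\sJ)$ with constant $a,b$ may be singular at several points of $\mathbb S$. We first build a composite damping in which these oscillations are almost averaged out.

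Let $v=(1,i)/\sqrt2$, so that $\sJ v=iv$. Take $\vartheta$ small (independently of its choice in Section \ref{s3}), write $\sN=\sN_\vartheta$, and take $\varrho>0$ small compared with $\vartheta$. Note that $\sN^{-1}=-\sJ+\vartheta g(I-\sE)$. For $\lambda\in\mathbb S$ and $0\le t\le\varrho$, a Schur complement in the basis $v,\bar v$ shows that $\sN^{-1}+t\lambda$ is invertible and
\[
\big\langle(\sN^{-1}+t\lambda)^{-1}v,v\big\rangle^{-1}=-i+t\lambda+\vartheta g/2+O(\vartheta^2).
\]
This number has positive real part. Hence $\Re\langle Zv,v\rangle>0$ on $\mathbb S$, where
\begin{equation}\label{Z}
Z(\lambda)=\frac1\pi\int_0^\varrho\sN(I+t\lambda\sN)^{-1}\frac{dt}{\sqrt{t(\varrho-t)}}=\sN(I+\varrho\lambda\sN)^{-1/2}
\end{equation}
with the principal square root.

As $\lambda\to\infty$ in $\mathbb S$, we have $1+\varrho\lambda w_\pm=\varrho|\lambda|(iw_\pm+o(1))$, and $\Im(iw_+)\ge c\vartheta$. The eigenvalues of $Z$ are then $(\varrho|\lambda|)^{-1/2}(1+O(\vartheta))$ and $(\varrho|\lambda|)^{-1/2}(-i+O(\vartheta))$, with eigenvectors $v+O(\vartheta)$ and $\bar v+O(\vartheta)$. The derivatives of $w_\pm$ and of the eigenprojections are $O(\vartheta)$. Thus, for $|\lambda|\ge R_2$ with $R_2$ large,
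\begin{equation}\label{Zest}
\Re\langle Zv,v\rangle\ge\tfrac12(\varrho|\lambda|)^{-1/2},\qquad|Z|\le2(\varrho|\lambda|)^{-1/2},\qquad|Z'|\le C_2\vartheta(\varrho|\lambda|)^{-1/2},
\end{equation}
where $C_2$ does not depend on $\vartheta$ or $\varrho$. We fix $\vartheta$ with $C_2\vartheta M'\le1/100$, and then we fix $\varrho$ and $R_2$. On all of $\mathbb S$, both $\Re\langle Zv,v\rangle$ and $|Z|$ are now comparable to $(1+|\lambda|)^{-1/2}$.

For $\beta>0$ and small $\gamma>0$, define
\[
W_{\beta,\gamma}=\beta(\sJ+Y_\gamma),\qquad Y_\gamma=\gamma Z+\gamma^3g\sE .
\]
Write the eigenvalue of $\sJ+Y_\gamma$ near $i$ as $-1/(i-\Gamma_\gamma)$. Then $\Gamma_\gamma=\langle Y_\gamma v,v\rangle+O(|Y_\gamma|^2)$, with a remainder holomorphic in $Y_\gamma$. The other eigenvalue is near $-i$. Hence $I+\lambda W_{\beta,\gamma}$ is singular at $\lambda\in\mathbb S$ exactly when
\begin{equation}\label{root}
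\beta\lambda=i-\Gamma_\gamma(\lambda).
\end{equation}
Put $\Theta_\gamma=\arg(i-\Gamma_\gamma)-\pi/2$.

\begin{lemma}\label{roots}
There is $\gamma_2>0$ such that, for $0<\gamma\le\gamma_2$, we have
\[
\partial_\gamma\Theta_\gamma>0,\qquad c\gamma(1+|\lambda|)^{-1/2}\le\Theta_\gamma\le C\gamma\qquad\text{on }\mathbb S .
\]
Moreover, for every $\beta>0$, Equation \eqref{root} has at most one root in $\mathbb S$, and this root is simple.
\end{lemma}

\begin{proof}
Both $Y=Y_\gamma$ and $Y=\partial_\gamma Y_\gamma$ satisfy $\Re\langle Yv,v\rangle\ge c|Y|$. For small $\gamma$, this gives the assertions about $\Theta_\gamma$, as well as $\Re\Gamma_\gamma\ge\frac\gamma2\Re\langle Zv,v\rangle$. We also have $|\Gamma_\gamma'|\le2\gamma|Z'|+C\gamma^3$.

Suppose that $d\in\mathbb S$ is a root. All roots lie in the convex set $\mathbb S\cap\{|\beta\lambda-i|\le1/3\}$, so it suffices to show that $|\Gamma_\gamma'|<\beta$ there. If $\beta\ge1/(2R_2)$, this holds for small $\gamma$. Otherwise $|\lambda|\ge\max(R_2,|d|/2)$ on that set, and the real part of \eqref{root} gives
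\[
\gamma(\varrho|d|)^{-1/2}\le4M'\beta .
\]
Since $\beta|d|\le4/3$, this implies $\gamma^2\le C\beta$. By \eqref{Zest}, $|\Gamma_\gamma'|\le12C_2\vartheta M'\beta+C\gamma\beta<\beta$.
\end{proof}

We now fix the remaining parameters. If $\lambda\in\mathbb S$ and $\theta(\lambda)<\theta_1$, then $\theta(\lambda)\le C\theta_1^{1/2}(1+|\lambda|)^{-1/2}$, because $\theta(\lambda)\le C/|\lambda|$. Choose $\theta_1$ so that this bound is less than $\Theta_{\gamma_2}(\lambda)$. Let $\theta_0$ be given by Proposition \ref{class}, and choose $\gamma_1<\gamma_2$ with $\Theta_{\gamma_1}<\theta_0$. Finally, take a small $\iota<\min(\vartheta,\gamma_1^3)$, and let $B,R,\mathcal D$ be as in that proposition.

Consider the open set
\[
\Sigma=\{d\in\mathbb S\setminus\{0\}:\ \Re d>-M',\ \Theta_{\gamma_1}(d)<\theta(d)<\Theta_{\gamma_2}(d)\}.
\]
Each $d\in\Sigma$ is the root of \eqref{root} for a unique pair $(\beta,\gamma)$ with $\gamma_1<\gamma<\gamma_2$. This pair is real analytic in $d$, and $\beta$ is comparable to $1/|d|$. Write
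\[
W_d=W_{\beta,\gamma},\qquad\varphi(d)=(\gamma-\gamma_1)(\gamma_2-\gamma)/\beta,
\]
and put $\varphi=0$ outside $\Sigma$. Multiplying $\beta$ by a positive factor divides the value of $\varphi$ at the root by that factor. In particular, $\nabla\varphi\ne0$ on $\Sigma$. The function $\varphi$ is continuous on
\[
K_\infty=\{\lambda\in\mathbb S:\ \Re\lambda\ge-M,\ |\lambda|\le R\},
\]
and we set $K_t=\{\lambda\in K_\infty:\varphi(\lambda)\le t\}$. By Proposition \ref{class}(iii),
\begin{equation}\label{start}
\text{some element of $\mathcal D$ has no eigenvalue in $K_0$.}
\end{equation}

\begin{lemma}\label{real}
Let $P$ have coefficients in $\mathcal D$, and let $K\subset\mathbb S$ be compact. Add to $P$ finitely many terms $\nu\lambda W_d$ and $\nu F[W_d]$ with $d\in\Sigma$. Here each $\nu$ is either a nonnegative function in $C_c^\infty(B)$ or a positive uniform measure on a sphere in $B$. Assume that $W_d$ is admissible on $K$ in the terms of the second kind. Then the result is a spectral limit on $K$ of operators with coefficients in $\mathcal D$.
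\end{lemma}

\begin{proof}
Mollification and Lemma \ref{hom} leave only terms $q\lambda W_d$ with smooth $q\ge0$. By \eqref{Z}, $\lambda Z$ is a uniform limit of positive combinations of the functions $F[t\sN]$, $0<t\le\varrho$, and each $t\sN$ is admissible. A second application of Lemma \ref{hom} leaves only terms $q\lambda\sN$ and $q\lambda(\sJ+\gamma^3g\sE)$. These amount to adding $(\vartheta q,q)$ and $(\gamma^3q,q)$ to $(a,b)$, which preserves $\mathcal D$.
\end{proof}

\section{Removal of eigenvalues}\label{s5}

This section proves the following statement. Its essential feature is that $\mathcal N$ does not depend on the element of $\mathcal D$.

\begin{proposition}\label{remove}
Let $\lambda_\sharp\in K_\infty$ with $t=\varphi(\lambda_\sharp)>0$. There is a neighbourhood $\mathcal N$ of $\lambda_\sharp$ with the following property. If some element of $\mathcal D$ has no eigenvalue in a compact set $K'\subset K_t$, then some element of $\mathcal D$ has none in $K'\cup(\mathcal N\cap K_t)$.
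\end{proposition}

Three small parameters will appear. First, $\delta$ is an absolute constant. Next, $s$ is chosen in terms of $\delta$, $\lambda_\sharp$ and the data fixed in Section \ref{s4}. Only then is $(a,b)\in\mathcal D$ given, and finally $\eta\to0$. In this section $C$ is absolute, and the constants in $O(s)$ and $O(s^{1/2})$ do not depend on $(a,b)$. Error terms that tend to zero with $\eta$ may depend on $(a,b)$ and $s$, but they are uniform in the number of shells and in their densities.

\subsection{Local coordinates}

Put $A_d(\lambda)=I+\lambda W_d(\lambda)$, so that $F[W_d]=I-A_d^{-1}$. We write matrices, and measure their norms, in a basis where $A_{\lambda_\sharp}(\lambda_\sharp)=\diag(0,c_\sharp)$. Here $c_\sharp$ is close to $2$. By Lemma \ref{roots}, there is $c_\flat\ne0$ such that, for $d$ near $\lambda_\sharp$,
\begin{equation}\label{polar}
A_d(\lambda)^{-1}=\frac{\Pi_d}{c_\flat(\lambda-d)}+O(1),\qquad
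A_d(\lambda)_{11}=c_\flat(\lambda-d)+O\big(|\lambda-\lambda_\sharp|^2+|d-\lambda_\sharp|^2\big).
\end{equation}
The matrix $\Pi_d$ has rank one, is real analytic in $d$, and equals $\Pi=\diag(1,0)$ at $d=\lambda_\sharp$. The term $O(1)$ is holomorphic in $\lambda$ and is bounded on $K_\infty$ and near $\lambda_\sharp$.

Introduce the coordinate $z$ by
\[
\lambda(z)=\lambda_\sharp+s(z-z_\sharp)/c_\flat,\qquad|z_\sharp|=1 .
\]
Since $\nabla\varphi\ne0$, we can choose $z_\sharp$ so that $\varphi>t$ on $\{|z|<1\}$ for all small $s$. We identify sets in the two coordinates, and put
\[
\mathbb A=\{1\le|z|\le4\},\qquad K=K_t\cup\mathbb A .
\]
For $0<t'<1$, a singular point of $I+t'\lambda W_{\lambda_\sharp}$ in $K_\infty$ has $\varphi=t/t'>t$. Consequently,
\begin{equation}\label{nonres}
(I+t'\lambda W_{\lambda_\sharp})^{-1}\text{ is bounded on $K$, uniformly for $0\le t'\le1-\tfrac1n$ and small $s$.}
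\end{equation}
It follows that $W_{\lambda(\zeta)}$ is admissible on $K$ whenever $|\zeta|<1$.

For scalar or matrix Laurent series $f=\sum f_lz^l$, let $\mathcal W$ and $\mathcal W_{\mathbb A}$ be the Banach algebras with norms
\[
\|f\|=\sum|f_l|,\qquad\|f\|_{\mathbb A}=\sum\max(1,4^l)|f_l| .
\]
Elements of $\mathcal W$ are functions on the unit circle $\mathbb T$. Those of $\mathcal W_{\mathbb A}$ are continuous on $\mathbb A$ and holomorphic inside. Let $f^-$ be the part of $f$ with $l\le-2$, and let $f^+=f-f^-$. Set
\[
\kappa=\delta^{3/4},\qquad p=(1-\delta)z_\sharp,\qquad p'=p-\frac1{2p},\qquad m(z)=(z-p)\Big(1+\frac1{2pz}\Big)=z-p'-\frac1{2z}.
\]

A \emph{density} is a function $\sigma\ge0$ on $\mathbb T$ with $\|\sigma\|\le1$. We associate with it, for $|z|>1$,
\[
\sigma^\vee(z)=\int_{\mathbb T}\frac{\sigma(\zeta)}{z-\zeta}\frac{|d\zeta|}{2\pi}=\sum_{l\ge0}\sigma_{-l}z^{-l-1},\qquad
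F_\sigma=\lambda W_{\lambda(p')}+s^2\int_{\mathbb T}F[W_{\lambda(\zeta)}]\,\sigma(\zeta)\frac{|d\zeta|}{2\pi}.
\]
By \eqref{polar}, the singular part of the last term is $-s(\Pi_{\lambda(\cdot)}\sigma)^\vee$, and $\Pi_{\lambda(\cdot)}=\Pi+O(s)$ in $\mathcal W$. Hence $F_\sigma$ extends continuously to $K$. It is the uniform limit on $K$, as $r\uparrow1$, of the same expression with $W_{\lambda(r\zeta)}$ in place of $W_{\lambda(\zeta)}$. Passing to Riemann sums, we see that Lemma \ref{real} also applies to terms $\nu F_\sigma$.

With $\Lambda=\diag(s^{-1/2},c_\sharp^{-1/2})$, formula \eqref{polar} gives
\begin{align}
F_\sigma&=\lambda W_{\lambda_\sharp}+O(s)&&\text{on }K,\label{F1}\\
\Lambda(I+F_\sigma)\Lambda&=\diag(z-p'-\sigma^\vee,1)+O(s^{1/2})&&\text{in }\mathcal W_{\mathbb A},\label{F2}\\
|(I+F_\sigma)^{-1}|&\le1/s&&\text{on }K\cap\{|z|\ge4\}.\label{F3}
\end{align}
The error in \eqref{F2} is an affine map of $\sigma\in\mathcal W$ whose constant and linear parts are both $O(s^{1/2})$. For \eqref{F3}, note that $|A_{\lambda(p')}^{-1}|\le1/(2s)$ on that set, while the integral term of $F_\sigma$ has norm at most $s/2$.

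\subsection{A chain of concentric shells}

Let $(a,b)\in\mathcal D$ be constant near a closed ball in $B$ with centre $x_0$ and radius $r_0$. Let $j(r)=I+O(r^2)$ be the regular radial matrix solution of $Pj=0$ there. It is a power series in the matrix $\lambda^2+\lambda(ag\sE+b\sJ)$. We take $r_0$ so small that $j(r)$ is invertible for $r\le r_0$ and $\lambda$ near $K$. Define
\[
\xi(r)=\int_r^{r_0}\frac{d\rho}{|S^{n-1}|\rho^{n-1}},\qquad
\Xi(r)=\int_r^{r_0}\frac{j(\rho)^{-2}\,d\rho}{|S^{n-1}|\rho^{n-1}} .
\]
As $r\to0$, we have $\xi\to\infty$ and $\Xi=\xi I+O(\xi^{1-1/n})$.

For $1\le k\le N$, put $c_k=\eta(s\kappa)^{2k-2}$ and define $r_k$ by $\xi(r_k)-\xi(r_{k-1})=1/c_k$. Let $\nu_k$ be the uniform probability measure on $\{|x-x_0|=r_k\}$. Given densities $\sigma_1,\dots,\sigma_N$, we study
\[
P^\sharp=P+\sum_{k=1}^Nc_k\nu_kF_{\sigma_k}.
\]
On each sphere, split a function into its mean and a part of mean zero. Let $V$ be the contribution of the parts of mean zero to the sum, and put $P^\perp=P+V$. Then $P^\sharp-P^\perp$ has finite rank.

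By \eqref{F1}, $V=\lambda W_{\lambda_\sharp}\otimes S+O(s)\|S\|$, where $S$ is the scalar form $\sum c_k\int|u-\nu_k(u)|^2d\nu_k$. For the Dirichlet integral on $\mathbb R^n$ and spherical harmonics of degree $l\ge1$, the Gram matrix of the weighted traces has entries
\[
\frac{\sqrt{c_kc_i}\;r_k^{2-n}(r_i/r_k)^l}{(2l+n-2)|S^{n-1}|}\le(s\kappa)^{i-k}\Big(\frac{n-2}n+O(s)+o(1)\Big),\qquad k\le i .
\]
Schur's test gives $0\le S\le1-1/n$. By \eqref{nonres}, $I+V$ is uniformly invertible on $K$. Lemma \ref{small} then shows that
\begin{equation}\label{perp}
P\text{ is the spectral limit of $P^\perp$ on $K$ as }\eta\to0 .
\end{equation}
It also shows that $(P^\perp)^{-1}$ is bounded on \emph{regular sets}, by which we mean compact subsets of $K$ containing no eigenvalue of $P$.

Let $\mathbf F=\diag(F_{\sigma_k})$, and let $\sG$ be the block matrix with entries $\sqrt{c_kc_i}\,\nu_k((P^\perp)^{-1}\nu_i)$. By the Weinstein--Aronszajn formula (see \cite{GS}), the order of the meromorphic function
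\[
\mathfrak D=\det(I+\mathbf F\sG)
\]
at a point is its multiplicity as an eigenvalue of $P^\sharp$ minus its multiplicity as an eigenvalue of $P^\perp$.

To compute $\sG$, extend $j(r)\Xi(\max(r,r_i))j(r_i)$ by zero to $r>r_0$. This function is radial, so $V$ annihilates it. The jumps of its derivative show that $P^\perp$ maps it to $\nu_i-\nu_0j(r_0)^{-1}j(r_i)$. Hence
\begin{equation}\label{green}
\sG_{ki}=\sqrt{c_kc_i}\;j(r_k)\big(\Xi(r_{\min(k,i)})+G^\perp\big)j(r_i),\qquad
G^\perp=j(r_0)^{-1}\nu_0\big((P^\perp)^{-1}\nu_0\big)j(r_0)^{-1}.
\end{equation}
Define $G$ in the same way as $G^\perp$, with $P$ in place of $P^\perp$. The function $P^{-1}\nu_0$ and its analogue for the adjoint are bounded near $x_0$, and $\sum c_k\le2\eta$. The identity $(P^\perp)^{-1}-P^{-1}=-P^{-1}\big(V-V(P^\perp)^{-1}V\big)P^{-1}$ therefore gives $G^\perp=G+O(\eta)$ on regular sets.

A block matrix of the form $(\mathsf a_1+\dots+\mathsf a_{\min(k,i)})_{k,i}$ has determinant $\prod\det\mathsf a_k$. Its inverse is tridiagonal, with diagonal blocks $\mathsf a_k^{-1}+\mathsf a_{k+1}^{-1}$ and off-diagonal blocks $-\mathsf a_{k+1}^{-1}$, where $\mathsf a_{N+1}^{-1}$ is read as $0$. Let $\sG_0$ be the matrix \eqref{green} with $G^\perp$ replaced by $0$. We obtain two facts.
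\begin{itemize}
\item[(G1)] The matrix $\sG_0^{-1}$ is tridiagonal and holomorphic near $K$. Up to errors $O(c_k^{1/n})$ in row $k$, its off-diagonal blocks are $-s\kappa I$ and its diagonal blocks are $(1+s^2\kappa^2)I$, except the last, which is $I$.
\item[(G2)] On regular sets, $\det\sG=(1+O(\eta))\det\sG_0$. The matrix $\sG^{-1}-\sG_0^{-1}$ has only a $(1,1)$ block, equal to $-\eta G_\eta+O(\eta^2)$. Here $G_\eta=(I+o(1))G(I+o(1))$, where the two factors are holomorphic near $K$ and independent of the densities.
\end{itemize}
In particular $\|\sG^{-1}-I\|\le3s\kappa<s$ on regular sets. With \eqref{F3}, this shows that for small $\eta$
\begin{equation}\label{outer}
P^\sharp\text{ is invertible on any given regular subset of }\{|z|\ge4\}.
\end{equation}

\subsection{Recursive choice of the densities}

Multiply every block of $\sG_0^{-1}$ by $\Lambda$ on both sides. Denote the resulting blocks in positions $(k,k)$, $(k+1,k)$ and $(k,k+1)$ by $D_k$, $-B_k$ and $-B_k'$. The determinant of $\sG^{-1}+\mathbf F$, scaled in the same way, is the product of the determinants of its Gaussian pivots. These obey
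\begin{equation}\label{pivot}
X_{k+1}=D_{k+1}+\Lambda F_{\sigma_{k+1}}\Lambda-B_kX_k^{-1}B_k' .
\end{equation}
We regard the densities as controls in this recursion.

Put $X_\circ=\diag(m,1)$, $\psi_\circ=\kappa^2/m^2$ and $\alpha=|\psi_\circ(z_\sharp)|$. We have $\|1/m\|\le3/\delta$ and $\delta/3\le|m(z_\sharp)|\le2\delta$, so $\alpha$ is comparable to $\delta^{-1/2}$. For $\|X-X_\circ\|\le\delta^{5/4}$, define on $\mathbb T$
\[
\sigma[X]=\tfrac12-\kappa^2-2\kappa^2\Re\big(z\,(X^{-1})_{11}^-\big).
\]
This is a density, because $\|\sigma[X]-\frac12\|\le C\delta^{1/2}$. It satisfies $\sigma[X]^\vee=(\frac12-\kappa^2)/z-\kappa^2(X^{-1})_{11}^-$.

With $\sigma_{k+1}=\sigma[X_k]$, write \eqref{pivot} as $X_{k+1}=\Phi_k(X_k)$. Derivatives below are taken over $\mathbb R$. By \eqref{F2} and (G1), for small $\eta$ the map $\Phi_k$ and its first two derivatives are within $O(s^{1/2})$ of those of
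\[
\Phi_\circ(X)=\diag\big(m+\kappa^2/z-\kappa^2(X^{-1})_{11}^+,\ 1\big).
\]
This holds on the ball of radius $\delta^{5/4}$ about $X_\circ$, both in $\mathcal W$ and in $\mathcal W_{\mathbb A}$. On these balls,
\begin{equation}\label{der}
\|D\Phi_k\|\le C\alpha,\qquad\|D^2\Phi_k\|\le C\alpha/\delta .
\end{equation}
Since $(1/m)^+=1/z$, we have $\Phi_\circ(X_\circ)=X_\circ$ and $D\Phi_\circ(X_\circ)Y=(\psi_\circ Y_{11})^+\Pi$.

The construction rests on two properties of this linearization. First, it contracts functions holomorphic in $\mathbb A$. Indeed, estimating Laurent coefficients on $|z|=4$ gives
\[
\|(\psi_\circ f)^+\|_{\mathbb A}\le C\kappa^2\|f\|_{\mathbb A}.
\]
Second, it multiplies a pole at $w$, $|w|>1$, by $\psi_\circ(w)$, which is large near $z_\sharp$:
\begin{equation}\label{eig}
(\psi_\circ h_w)^+=\psi_\circ(w)h_w,\qquad\text{where}\quad h_w(z)=\frac w{z(z-w)},\quad\|h_w\|=\frac{|w|}{|w|-1}.
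\end{equation}
This holds because $(\psi_\circ-\psi_\circ(w))h_w$ is holomorphic in $|z|\ge1$ and is $O(z^{-2})$ at infinity.

By the first property, each $\Phi_k$ is a $\frac12$-contraction on the ball of radius $\delta^2$ about $X_\circ$ in $\mathcal W_{\mathbb A}$. Hence the \emph{reference orbit}
\[
X_1^0=D_1+\Lambda F_{1/2}\Lambda,\qquad X_{k+1}^0=\Phi_k(X_k^0),
\]
satisfies $\|X_k^0-X_\circ\|_{\mathbb A}=O(s^{1/2})$. If we drop the errors in (G1), the recursion for $k<N$ becomes autonomous and independent of $(a,b)$. Its orbit converges geometrically to a fixed point $X_\infty=X_\circ+O(s^{1/2})$. By contraction, the distances from $X_k^0$, $k<N$, to that orbit have sum $o(1)$.

For $z\in\mathbb A$, the matrix $s\kappa\Lambda^2X_\infty^{-1}$ has a simple dominant eigenvalue $\ell=\kappa/m+O(s^{1/2})$. Put $\psi=\ell^2$. This function is continuous on $\mathbb A$, holomorphic inside and nonconstant. Define
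\[
\mathbb A_\sharp=\{z\in\mathbb A:\ |\psi(z)|\ge(1-\delta)\alpha\}.
\]
For small $s$ this is a compact neighbourhood of $z_\sharp$ in $\mathbb A$, and it does not depend on $(a,b)$. On it, $|m(z)|\le(1+2\delta)|m(z_\sharp)|$. This gives first $|z-p|\le C\delta$, and then $|z-p|\le\delta(1+C\delta)$. Therefore
\begin{equation}\label{cap}
|z|-1\le C\delta^2\quad\text{and}\quad|m(z)|\le3\delta\qquad\text{on }\mathbb A_\sharp .
\end{equation}

Finally, let $L_k=B_k(X_k^0)^{-1}$ and $L_k'=(X_k^0)^{-1}B_k'$. Each sequence consists of invertible matrices and is a summable perturbation of a fixed matrix with simple dominant eigenvalue $\ell$. The normalized products below are therefore bounded, and as $k\to\infty$ and $\eta\to0$,
\begin{equation}\label{prod}
\ell^{-k}L_{k-1}\cdots L_1\to\mathcal L(z),\qquad\ell^{-k}L_1'\cdots L_{k-1}'\to\mathcal L'(z).
\end{equation}
The limits are continuous in $z$ and independent of $(a,b)$. They have rank exactly one, since a late tail of each normalized product is close to the dominant spectral projection and the remaining factors are invertible. The column space of $\mathcal L$ and the row space of $\mathcal L'$ are within $O(s^{1/2})$ of the first coordinate axis.

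\subsection{General position}

The operator $P$ is symmetric for the integral over $\Omega$ of the bilinear form $[U,U']=uu'-yy'$, written in the original components. Suppose that $\phi$ is an eigenfunction for a simple eigenvalue. Since $\nu_0(\phi)=j(r_0)\phi(x_0)$ and $j(r_0)$ is symmetric for $[\cdot,\cdot]$, the residue of $G$ there is a nonzero multiple of $[\phi(x_0),\cdot\,]\,\phi(x_0)$.

\begin{lemma}\label{generic}
Let $(a,b)\in\mathcal D$ have no eigenvalue in $K'$. Keeping this property, and without increasing the number of eigenvalues in $\mathbb A_\sharp$, we can modify it within $\mathcal D$ so that the following holds.
\begin{enumerate}
\item[(i)] The eigenvalues $z_0,z_1,\dots$ in $\mathbb A$, if any, are simple and interior. The numbers $\psi(z_i)$ are nonreal, and $|\psi(z_0)|>|\psi(z_1)|>\cdots$.
\item[(ii)] The coefficients are constant near a point $x_0\in B$ for which $\mathcal L(z_0)\Lambda(\operatorname{Res}_{z_0}G)\Lambda\mathcal L'(z_0)\ne0$.
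\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Simplicity.} Fix a slightly larger annulus with no eigenvalue on its boundary. Among small perturbations of $a$ in $C_c^\infty(B)$, choose one that maximizes the number of distinct eigenvalues in it. Near that one, choose another that minimizes the sum of the dimensions of the kernels. Along any line $a+\varepsilon a'$, the eigenvalues and their kernels now vary smoothly for small $\varepsilon$. Differentiation gives
\[
\dot\lambda\int[P'(\lambda)\phi,\phi]+\lambda g(\lambda)\int a'u^2=0
\]
for every eigenfunction $\phi=(u,y)$. If $\lambda$ is not simple, the first integral vanishes for some $\phi\ne0$. Indeed, either there is a Jordan chain, or this integral is a complex quadratic form on a space of dimension at least two. Then $u=0$ on $B$, and the first equation gives $y=0$ on $B$. This contradicts unique continuation.

\underline{Directions of eigenfunctions.} By a small perturbation we may assume that $a/b$ is not constant on $B$. We claim that no eigenfunction maps $B$ into a finite union of complex lines through $0$. Otherwise, on the dense open set where $\phi\ne0$, it stays locally in one line, and that line is invariant under $ag\sE+b\sJ$. Since $\sE$ and $\sJ$ have no common eigenvector, each line allows only one value of $a/b$. By continuity $a/b$ would be constant.

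\underline{Independent motion.} Let $\lambda_i$ be the eigenvalues in $\mathbb A$, with eigenfunctions $\phi_i$. Add $\varepsilon qF[W_d]$ to $P$, where $0\le q\in C_c^\infty(B)$ and $d$ lies in $\{|z|<1\}$. The derivative $\dot\lambda_i$ is a fixed nonzero multiple of $\int q\,[F[W_d](\lambda_i)\phi_i,\phi_i]$. We claim that the vectors $(\dot\lambda_i)_i$ span the whole space over $\mathbb R$.

Suppose that $\Re\sum e_i\dot\lambda_i=0$ for all $q$ and $d$. By real analyticity, this persists for all $d$ in $\{|z|<5\}$ other than the $\lambda_i$. Letting $d\to\lambda_i$ from all directions in \eqref{polar} gives $e_i\int q\,[\Pi_{\lambda_i}\phi_i,\phi_i]=0$. The bracket is a product of two nonzero linear forms in $\phi_i$, so the previous step gives $e_i=0$.

By the inverse function theorem, small positive combinations of finitely many such terms move $(\lambda_i)_i$ over open sets arbitrarily close to its initial value. The conditions in (i) are open and dense. We return to $\mathcal D$ by Lemma \ref{real}, applied on the union of $K_t$ and a slightly enlarged annulus.

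\underline{Choice of $x_0$.} Make $a/b$ nonconstant again if necessary. The matrix condition in (ii) asks that $\phi_0(x_0)$ avoid two lines, so a suitable $x_0$ exists. Then make $(a,b)$ constant near $x_0$ by a uniformly small perturbation. By elliptic regularity, $z_0$ and $\phi_0(x_0)$ change arbitrarily little.
\end{proof}

\subsection{Proof of Proposition \ref{remove}}

Choose $\mathcal N$ so that $\mathcal N\cap K_t\subset\mathbb A_\sharp$. By induction, it suffices to lower the number of eigenvalues in $\mathbb A_\sharp$ without creating any in $K'$. We apply Lemma \ref{generic}, and we may assume that $z_0\in\mathbb A_\sharp$. Put $\epsilon=|z_0|-1$, so that $0<\epsilon\le C\delta^2$.

\medskip
\underline{Step 1: the linearized recursion.} Let
\[
Y_1=-\Lambda G_\eta\Lambda,\qquad Y_{k+1}=D\Phi_k(X_k^0)Y_k .
\]
The right-hand side is $L_kY_kL_k'$ plus a control term that belongs to $\mathcal W_{\mathbb A}$. Hence
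\[
Y_k=\sum_i\rho_{i,k}h_{z_i}+f_k,\qquad f_k\in\mathcal W_{\mathbb A},\qquad\rho_{i,k+1}=L_k(z_i)\rho_{i,k}L_k'(z_i).
\]
The map $f\mapsto(f-f(w))h_w$ has norm at most $C/\operatorname{dist}(w,\partial\mathbb A)$ on $\mathcal W_{\mathbb A}$, as one sees on the two boundary circles. For $D\Phi_\circ(X_\circ)$, the poles would contribute nothing to $f_{k+1}$, by \eqref{eig}. Therefore
\begin{equation}\label{fk}
\|f_{k+1}\|_{\mathbb A}\le\tfrac12\|f_k\|_{\mathbb A}+O(s^{1/2})\sum_i\frac{|\rho_{i,k}|}{\operatorname{dist}(z_i,\partial\mathbb A)} .
\end{equation}
By \eqref{prod}, each sequence $\psi(z_i)^{-k}\rho_{i,k}$ is bounded. By Lemma \ref{generic}(ii), for $i=0$ it converges to $e_0(\Pi+O(s^{1/2}))$ with a scalar $e_0\ne0$.

Since $\psi(z_0)$ is not real, the arguments of its powers meet every closed arc of length $2\pi/3$ infinitely often. We can thus let $N\to\infty$ along a subsequence, and choose $\eta$ as a constant multiple of $|\psi(z_0)|^{-N}$, so that
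\begin{equation}\label{tune}
\rho:=\eta e_0\psi(z_0)^N=4\epsilon\,m(z_0)\frac{z_0}{|z_0|}\,\upsilon,\qquad|\upsilon|=1,\quad\Re\upsilon\ge\tfrac12 .
\end{equation}
By \eqref{cap}, $|\rho|\le12\epsilon\delta$.

Let $\widehat Y_k$ solve the linearized recursion with $\widehat Y_1=\rho_{0,1}h_{z_0}$, and put $\varpi_k=(\alpha/2)^{k-N}$. Since $|\psi(z_0)|>\alpha/2$, we have $\eta|\rho_{0,k}|\le2|\rho|\varpi_k$ for all $k\le N$ once $N$ is large. Hence \eqref{fk} gives, in $\mathcal W$,
\begin{equation}\label{lin}
\|\eta\widehat Y_k\|\le C\delta\varpi_k,\qquad
\eta\widehat Y_N=\rho h_{z_0}\Pi+O(s^{1/2})+o(1),\qquad
\|\eta(Y_k-\widehat Y_k)\|=o(1)\varpi_k .
\end{equation}
For the last estimate, note that $Y_k-\widehat Y_k$ grows at most like the $k$-th power of $\max(\alpha/2,\max_{i\ge1}|\psi(z_i)|)$, and this number is less than $|\psi(z_0)|$.

\medskip
\underline{Step 2: the nonlinear recursion.} Let $X_k$ and $\widehat X_k$ be the orbits under the maps $\Phi_k$ of $X_1^0+\eta Y_1$ and $X_1^0+\eta\widehat Y_1$. By \eqref{der} and \eqref{lin}, the remainder $R_k=\widehat X_k-X_k^0-\eta\widehat Y_k$ satisfies $R_1=0$ and
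\[
\|R_{k+1}\|\le C\alpha\|R_k\|+C\alpha\delta\varpi_k^2 .
\]
We take $\delta$ so small that $(\alpha/2)^2\ge2C\alpha$. Induction gives $\|R_k\|\le C(\delta/\alpha)\varpi_k^2$, and the same argument applies to $X_k$. For $k<N$, both orbits thus stay within $C\delta^{3/2}$ of $X_\circ$ when $s$ is small. This justifies the use of \eqref{der} at each step. Moreover,
\begin{equation}\label{last}
\|\widehat X_N-\diag(m+\rho h_{z_0},1)\|\le C\delta^{3/2}.
\end{equation}
Similarly, $R_k'=X_k-\widehat X_k-\eta(Y_k-\widehat Y_k)$ satisfies $\|R_{k+1}'\|\le C\alpha\|R_k'\|+o(1)\varpi_k^2$. Hence
\begin{equation}\label{close}
\sum_{k\le N}\|X_k-\widehat X_k\|\to0 .
\end{equation}

We now define $P^\sharp$ by choosing $\sigma_1=\frac12$ and $\sigma_{k+1}=\sigma[X_k]$. Let $\widetilde X_k$ be the actual pivots of the scaled matrix $\sG^{-1}+\mathbf F$. By (G2), $\widetilde X_1=X_1+O(\eta^2)$ on $\partial\mathbb A$. Both sequences satisfy \eqref{pivot} with the same densities, so on $\mathbb T$ their difference grows by a factor of at most $C\alpha$ per step. Since $\eta^2(C\alpha)^N\to0$,
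\begin{equation}\label{true}
\sum_{k\le N}|\widetilde X_k-\widehat X_k|\to0\quad\text{uniformly on }\mathbb T .
\end{equation}

With its densities fixed, each orbit extends meromorphically to $\mathbb A$ through \eqref{pivot}. On $|z|=4$, recursion \eqref{pivot} is a pointwise contraction, and all these pivots stay within $C\delta^{1/2}$ of $X_\circ$. There the first pivots differ by $O(\eta)$, and $\sum_{k<N}\|\sigma[X_k]-\sigma[\widehat X_k]\|\to0$ by \eqref{close}. So \eqref{true} also holds on $|z|=4$.

\medskip
\underline{Step 3: counting the eigenvalues.} Consider
\[
\widehat{\mathfrak D}=\prod_{k\le N}\det\widehat X_k\Big/\prod_{k\le N}\det X_k^0 .
\]
The denominator is holomorphic and has no zero in $\mathbb A$. The numerator is the determinant of a block tridiagonal matrix whose only singularity is a simple pole at $z_0$ with residue of rank one. Thus $\widehat{\mathfrak D}$ has at most a simple pole at $z_0$, and no other pole.

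The ratio $\det\widehat X_k/\det X_k^0$ is close to $1$ on $|z|=4$ for all $k$, and on $\mathbb T$ for $k<N$. For $k=N$ we use \eqref{last}, \eqref{tune}, the bound $|\rho|\le C\delta^3$, and the fact that $1/(zm)$ has Lipschitz constant at most $C\delta^{-2}$ on $\{|z|\ge1\}$. On $\mathbb T$ they give
\[
\left|\frac{\det\widehat X_N}{\det X_N^0}-\frac{z-z_0'}{z-z_0}\right|\le C\delta^{1/2},\qquad z_0'=z_0-4\epsilon\upsilon\frac{z_0}{|z_0|}.
\]
Here $|z_0'|\le1-\epsilon/2$. Hence $(z-z_0')/(z-z_0)$ has modulus at least $1/9$ on $\mathbb T$ and winding number $1$. By the argument principle, $\widehat{\mathfrak D}$ has one more pole than zeros in $\mathbb A$. It therefore has a simple pole at $z_0$ and no zero.

Now set
\[
\mathfrak Q=\frac{(\det\Lambda)^{2N}\,\mathfrak D}{\widehat{\mathfrak D}\,\det\sG_0\,\prod_k\det X_k^0}.
\]
By (G2) and \eqref{true}, $\mathfrak Q\to1$ uniformly on $\partial\mathbb A$. After an integration by parts, this gives $\oint_{\partial\mathbb A}z^l\,d\log\mathfrak Q\to0$ for every $l\ge0$. The divisor of $\mathfrak Q$ consists of the eigenvalues of $P^\sharp$, plus $z_0$, minus the eigenvalues of $P^\perp$. The latter converge to the $z_i$ by \eqref{perp}. Comparing power sums, we conclude that the eigenvalues of $P^\sharp$ in $\mathbb A$ converge, with multiplicity, to the points $z_i$ with $i\ge1$.

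Together with \eqref{outer}, this shows that for large $N$ the operator $P^\sharp$ has no eigenvalue in $K'\cup\partial\mathbb A$, and has fewer eigenvalues than $P$ in $\mathbb A_\sharp$. Lemma \ref{real} provides an element of $\mathcal D$ with the same two properties. \qed

\section{Stability result and optimality}\label{s6}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal I$ be the set of $t\ge0$ for which some element of $\mathcal D$ has no eigenvalue in $K_t$. By \eqref{start}, it is an interval containing $0$. It is open in $[0,\infty)$, because each element of $\mathcal D$ has finitely many eigenvalues in $K_\infty$.

Suppose that $t>0$ and $[0,t)\subset\mathcal I$. Cover the compact set $K_\infty\cap\{\varphi=t\}$ by finitely many open discs whose closures lie in neighbourhoods given by Proposition \ref{remove}. The rest of $K_t$ is compact and is contained in some $K_{t'}$ with $t'<t$, so some element of $\mathcal D$ has no eigenvalue there. Applying Proposition \ref{remove} once for each disc gives $t\in\mathcal I$. Hence $\mathcal I=[0,\infty)$.

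Since $\varphi$ is bounded on $K_\infty$, some $(a,b)\in\mathcal D$ has no eigenvalue in $K_\infty$. Together with Proposition \ref{class}(i), this gives \eqref{res}. Lemma \ref{PW} then gives \eqref{decay}. The supports of $a$ and $b$ coincide because $\iota b\le a\le b$.
\end{proof}

For the upper bound we use reflected Gaussian beams \cite{Ra,KS}. Consider a finite piece of a unit speed billiard trajectory with transversal reflections. For large $k$, there are functions $u_i=k^{(n-1)/4}e^{-\mathrm ik\phi_i}\mathfrak a_i$, one near each straight segment, with the following properties. On the segment, $\nabla\phi_i=\dot x$, and nearby $-\Im\phi_i$ is comparable to the squared distance to it. The amplitudes $\mathfrak a_i$ are bounded together with their derivatives. We have $(\Delta+k^2)u_i=O(k^{-\infty})$, and $|u_i|^2dx$ converges to arc length on the segment. Finally, $u_i+u_{i+1}=O(k^{-\infty})$ on $\partial\Omega$ near their common reflection point.

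\begin{proof}[Proof of Theorem \ref{upper}]
Suppose that $\mathcal R(a,b)>M_*$. By Lemma \ref{PW}, estimate \eqref{res} holds with $M=M_*$. Take $\lambda=-\sigma+\mathrm ik$, with $-1\le\sigma\le M_*$ and $k\tau$ an odd multiple of $\pi$. Then $g(\lambda)=g_\sigma:=\mu_1-\mu_2e^{\sigma\tau}\ge0$. Along the trajectory in (H2), define
\[
\mathcal T_\sigma v=2v'-2\sigma v+\big(a(x(t))g_\sigma\sE+b(x(t))\sJ\big)v .
\]

Let $v\in C_c^\infty((0,\infty);\mathbb C^2)$. Extend it from the $i$-th segment to a smooth function $v_i$ supported near that segment, with $v_i=v_{i+1}$ on $\partial\Omega$ near the reflection point. After a correction of size $O(k^{-\infty})$, the function $U=\sum v_iu_i$ belongs to $H^2\cap H^1_0$, and
\[
(\mathrm ik)^{-1}P(\lambda)U=\sum_i\big(2\nabla\phi_i\cdot\nabla v_i-2\sigma v_i+(ag_\sigma\sE+b\sJ)v_i\big)u_i+o(1)\quad\text{in }L^2 .
\]
The trajectory is not periodic, so two of its segments either share at most one point or are the same chord traversed in opposite directions. In both cases the corresponding beams are asymptotically orthogonal. Letting $k\to\infty$ in \eqref{res}, we get $\|v\|_{L^2}\le C\|\mathcal T_\sigma v\|_{L^2}$.

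The operators $\mathcal T_\sigma:H^1_0(0,\infty)\to L^2(0,\infty)$ are therefore bounded below, uniformly in $\sigma\in[-1,M_*]$. By the method of continuity, either all of them are surjective or none is. The operator $\mathcal T_{-1}$ is surjective, since the solutions of its homogeneous equation satisfy $|v(t)|\le e^{-(t-t')}|v(t')|$ for $t\ge t'$. At $\sigma=M_*$ we have $g_\sigma=0$, and the adjoint equation $2w'+2M_*w+b\sJ w=0$ has a solution with $|w(t)|=e^{-M_*t}$. This solution is orthogonal to the range of $\mathcal T_{M_*}$, a contradiction.

The last assertion of the theorem now follows from Theorem \ref{main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992).

\bibitem{CZ} S. Cox and E. Zuazua, The rate at which energy decays in a damped string, \emph{Comm. Partial Differential Equations} 19 (1994).

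\bibitem{KT} H. Koch and D. Tataru, On the spectrum of hyperbolic semigroups, \emph{Comm. Partial Differential Equations} 20 (1995).

\bibitem{Leb} G. Lebeau, \'Equation des ondes amorties, in \emph{Algebraic and Geometric Methods in Mathematical Physics (Kaciveli, 1993)}, Kluwer, 1996.

\bibitem{Kl} G. Klein, Best exponential decay rate of energy for the vectorial damped wave equation, arXiv:1707.07893.

\bibitem{CC} C. Castro and S. J. Cox, Achieving arbitrarily large decay in the damped wave equation, \emph{SIAM J. Control Optim.} 39 (2001).

\bibitem{FHS} P. Freitas, N. Hefti and P. Siegl, The damped wave equation with singular damping, arXiv:2002.03440.

\bibitem{Ko} V. Komornik, Rapid boundary stabilization of linear distributed systems, \emph{SIAM J. Control Optim.} 35 (1997).

\bibitem{GGH} M. Ghisi, M. Gobbino and A. Haraux, The remarkable effectiveness of time-dependent damping terms for second order evolution equations, \emph{SIAM J. Control Optim.} 54 (2016).

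\bibitem{AWY} F. Alabau-Boussouira, Z. Wang and L. Yu, A one-step optimal energy decay formula for indirectly nonlinearly damped hyperbolic systems coupled by velocities, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).

\bibitem{GKMW} S. Gerbi, C. Kassem, A. Mortada and A. Wehbe, Exact controllability and stabilization of locally coupled wave equations: theoretical results, \emph{Z. Anal. Anwend.} 40 (2021).

\bibitem{NP} S. Nicaise and C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, \emph{SIAM J. Control Optim.} 45 (2006).

\bibitem{MMST} A. Moumni, M. Mehdaoui, J. Salhi and M. Tilioua, Theoretical and numerical indirect stabilization of coupled wave equations with a single time-delayed damping, arXiv:2410.09995.

\bibitem{CM} D. Cioranescu and F. Murat, A strange term coming from nowhere, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997.

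\bibitem{KK} I. S. Kac and M. G. Krein, On the spectral functions of the string, \emph{Amer. Math. Soc. Transl.} (2) 103 (1974).

\bibitem{PSR} A. D. Pierce, V. W. Sparrow and D. A. Russell, Fundamental structural-acoustic idealizations for structures with fuzzy internals, \emph{J. Vib. Acoust.} 117 (1995).

\bibitem{GS} I. C. Gohberg and E. I. Sigal, An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e, \emph{Math. USSR-Sb.} 13 (1971).

\bibitem{Ra} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982.

\bibitem{KS} C. Kenig and M. Salo, The Calder\'on problem with partial data on manifolds and applications, \emph{Anal. PDE} 6 (2013).

\end{thebibliography}

\end{document}
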